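# Learning to Coordinate without Symmetry: Consensus and Information Aggregation in Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Myopic Bayesian agents repeatedly play a quadratic beauty contest and observe their neighbors in a strongly connected network. Molavi, Eksin, Ribeiro, and Jadbabaie proved that they reach consensus when payoffs are symmetric. We let each agent have her own taste for conformity and her own weights on others. We give a finite-dimensional condition that is necessary and sufficient for consensus under every information structure. It holds whenever the asymmetries concern only agents who are observed. With uniform weights and an undirected network, it also holds if the radius of the network, in an explicit metric determined by tastes, is at most $\pi/2$. This constant is sharp, and any two distinct tastes can sustain permanent disagreement on some tree. We then consider exogenous signals and deterministic networks. For a residual set of priors, every action reveals all that the agent knows, so information is aggregated as fast as the network allows. This holds for arbitrary Polish signal spaces when weights are uniform, and for arbitrary weights when the signal spaces are all countable or all uncountable.

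**Keywords:** Learning, coordination games, social networks, information aggregation.

**JEL Classification:** C73, D83, D85.

## 1 Introduction

People who must act together often learn what to do by watching one another. A forecaster, for example, wants to be right about the economy and also wants to stay close to the profession. She reads a few colleagues, infers what they know, and revises her forecast. Yet forecasters differ in how much they dislike standing out and in whom they compare themselves with. Their evidence is also much richer than the single number they publish.

Molavi, Eksin, Ribeiro, and Jadbabaie (2013), henceforth MERJ, model such situations as a repeated beauty contest among myopic Bayesian agents. Their Theorem 1 shows that agents with symmetric payoffs reach consensus on a connected network. Their Theorem 2 states that the consensus is generically efficient if, in addition, the state is bounded, the network is fixed, and signals are exogenous and finite. They regard finiteness as essential, since one real action does not appear able to convey a signal of higher dimension.

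This paper strengthens both theorems. We keep quadratic payoffs and myopic play, but allow agents to differ in their taste for conformity and in the weights they place on others.

First, we determine exactly when consensus is guaranteed. Agents agree in the limit under every information structure if and only if a system of orthogonality conditions on $n+1$ vectors forces $n$ of them to coincide (Theorem 1). The condition holds for asymmetries of any size, provided that they take the form of extra weight on agents whom one observes. This case contains the consensus theorem of MERJ.

Second, we find a sharp threshold for agents who weight all others equally but differ in their taste for conformity. Give each link a length that measures the difference in tastes across it. On an undirected network, consensus is guaranteed if some agent is within distance $\pi/2$ of everyone (Theorem 2). No larger constant works. Indeed, for any two distinct tastes, however close, there is a tree on which neighbors can disagree forever (Theorem 3).

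Third, we show that generic efficiency does not require finite signals. With exogenous signals and a deterministic sequence of networks, a residual set of priors makes every action fully revealing in every period (Theorem 4). Each signal then reaches each agent at the earliest feasible date. When weights are uniform, as in MERJ, the signal spaces may be arbitrary Polish spaces. For other weights, we require them to be all countable or all uncountable. The state may be unbounded, and for a bounded state our notion of genericity is that of MERJ.

**Related Literature** The paper draws on three bodies of work. The first concerns agreement among Bayesian agents, including Geanakoplos and Polemarchakis (1982), Gale and Kariv (2003), Rosenberg, Solan, and Vieille (2009), and Mossel, Mueller-Frank, Sly, and Tamuz (2020). Sugiura (2026) characterizes the networks that ensure consensus among agents who share a decision rule satisfying the sure-thing principle. In these papers, an agent's payoff or decision rule does not involve the current actions of others. The closest work is MERJ and its journal version (Molavi et al. (2016)), which extends consensus to symmetric, strictly supermodular games. We relax symmetry, but do not treat nonquadratic payoffs. Theorem numbers attributed to MERJ refer to the July 2013 version.

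The second concerns linear games of incomplete information. The expansion of equilibrium actions in iterated expectations comes from Morris and Shin (2002) and, for general weights, Golub and Morris (2020). Our Gaussian examples use prescribed actions as signals, a device taken from the analysis of Bayes correlated equilibrium by Bergemann and Morris (2013). Eksin et al. (2013) compute equilibria of repeated Gaussian quadratic games on networks.

The third concerns generic revelation. Radner (1979) obtains revealing prices with finitely many states of information, and Mueller-Frank (2013) obtains generic aggregation in networks with finite partitions. Jordan (1982) finds nearly revealing equilibria for a residual set of economies in which information has higher dimension than prices. Arieli and Mueller-Frank (2017) show that, for generic continuous utility functions, a decision maker's action reveals her posterior when the action set has no isolated points. The idea that a low-dimensional variable can generically carry rich information is due to this literature. In our setting the utility functions are fixed, only the prior varies, and the action that must reveal the information is determined jointly with those of all other agents.

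**Organization of the Paper** Section 2 describes the model and Section 3 its equilibrium. Section 4 characterizes consensus. Section 5 studies generic revelation and efficiency. Section 6 concludes. All proofs are in the Appendix.

## 2 Baseline Model

### 2.1 Agents and Payoffs

The set of agents is $N=\{1,\dots,n\}$, with $n\ge2$. They share a prior over a state $\theta$ in a Borel set $\Theta\subseteq\mathbb R$.

**Assumption 1.** $\mathbb E[\theta^2]<\infty$.

In each period $t=1,2,\dots$, the agents simultaneously choose real actions $a_{it}$. The stage payoff of agent $i$ is

$$u_i(a,\theta)=-(1-\lambda_i)(a_i-\theta)^2-\lambda_i\Big(a_i-\sum_j w_{ij}a_j\Big)^2. \tag{1}$$

Here $\lambda_i\in[0,1)$ is her taste for conformity. Her weights satisfy $w_{ij}\ge0$, $w_{ii}=0$, and $\sum_jw_{ij}=1$. We write

$$\bar\lambda=\max_i\lambda_i,\qquad \gamma_{ij}=\frac{\lambda_iw_{ij}}{1-\lambda_i}.$$

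Weights are *uniform* if $w_{ij}=1/(n-1)$ whenever $i\ne j$. The game of MERJ has uniform weights and equal tastes.

### 2.2 Social Network

At the end of period $t$, agent $i$ sees the identities and current actions of the agents in a set $N_{it}$, which contains $i$. These sets form the period $t$ network.

**Assumption 2.** The period $t$ network is drawn from a given distribution $\nu_t$, independently of everything drawn before it.

Let $N_i$ be the set of $j$ with $\sum_t\mathbb P(j\in N_{it})=\infty$. By the Borel–Cantelli lemmas, these are almost surely the agents whom $i$ observes infinitely often. We call $G=(N_i)_{i\in N}$ the *limit network*. It is *undirected* if $j\in N_i$ implies $i\in N_j$.

**Assumption 3.** The limit network is strongly connected.

We denote the directed diameter of $G$ by $D$. The network is *fixed* if $N_{it}=N_i$ for all $i$ and $t$.

### 2.3 Histories

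Agent $i$ also receives a signal $s_{it}$ in a nonempty Polish space $S_{it}$ at the end of period $t$. The signal profile is drawn from a transition probability that may depend on $\theta$ and on all signals, actions, and networks of earlier periods. An *information structure* consists of the prior, the signal spaces, and these transition probabilities.

Let $\mathcal H_{it}$ be the $\sigma$-algebra generated by what $i$ has seen before period $t$, and let $\mathcal H_i=\bigvee_t\mathcal H_{it}$. In particular, $\mathcal H_{i1}$ is trivial. Equalities between random variables or $\sigma$-algebras are understood up to null sets.

## 3 Equilibrium

We use the square integrable myopic equilibria of MERJ. Each $a_{it}$ is a square integrable function of $i$'s past observations and maximizes her conditional expected stage payoff. Since (1) is a strictly concave quadratic in $a_i$, this requirement is equivalent to

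$$a_{it}=\mathbb E\Big[(1-\lambda_i)\theta+\lambda_i\sum_jw_{ij}a_{jt}\,\Big|\,\mathcal H_{it}\Big]\qquad\text{for all } i,t. \tag{2}$$

The following standard lemma solves one stage of the game.

**Lemma 1.** *Let $E_1,\dots,E_n$ be the conditional expectations given $n$ sub-$\sigma$-algebras of a probability space. For $1\le p\le\infty$ and $f\in L^p$, the system*

$$b_i=E_i\Big[(1-\lambda_i)f+\lambda_i\sum_jw_{ij}b_j\Big],\qquad i\in N, \tag{3}$$

*has a unique solution in $(L^p)^n$. It is $b_i=T_if$, where*

$$T_i=\sum_{k\ge0}\ \sum_{i=i_0,i_1,\dots,i_k}\Big((1-\lambda_{i_k})\prod_{r<k}\lambda_{i_r}w_{i_ri_{r+1}}\Big)E_{i_0}E_{i_1}\cdots E_{i_k}. \tag{4}$$

*The coefficients in (4) are nonnegative and sum to one. In particular, $\|T_if\|_p\le\|f\|_p$.*

Convergence of actions requires neither symmetry nor connectivity.

**Proposition 1.** *Under Assumptions 1 and 2, an equilibrium exists and its actions are almost surely unique. Each $a_{it}$ converges in $L^2$ to a limit $a_i^*$, and converges almost surely if $\theta$ is bounded. The limits solve (3) with $f=\theta$ and $E_i=\mathbb E[\,\cdot\,|\mathcal H_i]$. Moreover, $a_j^*$ is $\mathcal H_i$-measurable whenever $j\in N_i$.*

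## 4 Reaching Consensus

The agents *reach consensus* if all their limit actions equal one random variable $a^*$. In that case, Proposition 1 gives

$$a^*=\mathbb E[\theta|\mathcal H_i]\qquad\text{and}\qquad \frac{u_i(a_t,\theta)}{1-\lambda_i}\xrightarrow{L^1}-(a^*-\theta)^2\qquad\text{for all } i.$$

Thus consensus in actions brings agreement on the expected state and on normalized payoffs. With equal tastes, these are the three conclusions of MERJ's Theorem 1.

In the limit, an agent's marginal payoff is orthogonal to every action she observes. This motivates a definition that involves only the payoffs and the network.

**Definition 1.** A *configuration* is a family of vectors $\theta,a_1,\dots,a_n$ in a real inner product space such that

$$\langle\rho_i,a_j\rangle=0\quad\text{for all } i\in N \text{ and } j\in N_i,\qquad\text{where}\quad\rho_i=\theta-a_i+\sum_k\gamma_{ik}(a_k-a_i). \tag{5}$$

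The pair $(\gamma,G)$ is *rigid* if every configuration has $a_1=\dots=a_n$.

The conditions (5) are linear in the Gram matrix of the $n+1$ vectors. Rigidity therefore says that one semidefinite program has value zero: maximize $\sum_{i,j}\|a_i-a_j\|^2$ over Gram matrices of trace at most one that satisfy (5).

**Theorem 1.** *Fix payoffs of the form (1) and a strongly connected network $G$. The following are equivalent.*

*(a) The agents reach consensus under every information structure satisfying Assumption 1 and every network process satisfying Assumption 2 whose limit network is $G$.*

*(b) They reach consensus on the fixed network $G$ whenever the state and the first-period signals are jointly Gaussian and later signals are constant.*

*(c) The pair $(\gamma,G)$ is rigid.*

*If (c) fails, there is a structure as in (b) under which two agents take different actions in every period $t\ge2$, almost surely.*

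Endogenous signals, non-Gaussian priors, and random networks thus create no obstacles beyond those present in the Gaussian case.

We next give explicit conditions for rigidity. When weights are uniform, define

$$c_i=1+\frac{n}{n-1}\cdot\frac{\lambda_i}{1-\lambda_i},\qquad \varepsilon=\frac{\max_ic_i-\min_ic_i}{\max_ic_i+\min_ic_i},\qquad \ell_{ij}=\arcsin\frac{|c_i-c_j|}{c_i+c_j}.$$

**Theorem 2.** *Under Assumptions 1–3, each of the following implies that $(\gamma,G)$ is rigid, and hence that the agents reach consensus.*

*(a) For each $j$ there is $\beta_j\ge0$ such that $\gamma_{ij}\ge\beta_j$ for all $i\ne j$, with equality whenever $j\notin N_i$.*

*(b) Weights are uniform and $\varepsilon D\le1/2$.*

*(c) Weights are uniform, $G$ is undirected, and some agent is within distance $\pi/2$ of every other agent when each link $ij$ has length $\ell_{ij}$.*

Part (a) contains MERJ's Theorem 1, where all the $\gamma_{ij}$ with $i\neq j$ are equal. With $\beta=0$, it covers every game (1) in which agents observe those whose actions enter their payoffs, with no restriction on tastes or on reciprocity. Parts (b) and (c) allow asymmetric concern for agents who are never observed. For instance, part (c) gives consensus on a star for all tastes, since every link is shorter than $\pi/2$.

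The next theorem shows that these restrictions reflect a real obstacle.

**Theorem 3.** *Let $0\le\lambda_-<\lambda_+<1$, put*

$$\ell=\arcsin\frac{\lambda_+-\lambda_-}{2-\lambda_+-\lambda_-},$$

*and let $m$ be an integer with $m\ell>\pi/2$. For every sufficiently large odd $n$, there is an undirected tree on $n$ agents, with uniform weights and tastes in $\{\lambda_-,\lambda_+\}$, such that:*

*(a) some agent is within $m$ links of everyone, and all links have the same length $\ell_n$, where $\ell_n\to\ell$ as $n\to\infty$;*

*(b) under some Gaussian information structure, every two adjacent agents take different actions in every period $t\ge2$, almost surely.*

Take $\lambda_+-\lambda_-$ small and $m$ minimal. Then $m\ell$ is arbitrarily close to $\pi/2$, so the constant in Theorem 2(c) cannot be increased. The same trees show that the constant $1/2$ in Theorem 2(b) cannot be replaced by any number above $\pi$. The game is strictly supermodular when $\lambda_->0$, so complementarity alone does not ensure consensus.

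The threshold has a geometric explanation. View each agent's deviation from the average action as a vector. Across a link, this vector can turn by at most $\ell_{ij}$. The deviations sum to zero, which is impossible if they are nonzero and all lie within a right angle of one of them. In a long enough network, small turns accumulate and the deviations can balance.

**Example 1.** Let weights be uniform and all tastes lie in $[0,1/2]$. For $n\ge6$, each link has length at most $\arcsin(3/8)<\pi/8$. For $n\le5$, each link has length at most $\pi/6$, and a connected undirected network has an agent within two links of everyone. Hence consensus holds on every undirected network in which some agent is within four links of everyone. Since $5\arcsin(1/3)>\pi/2$, Theorem 3 shows that four cannot be replaced by five.

## 5 Exogenous Signals and Generic Efficiency

We now ask what happens under a typical prior. In this section, the sequence of networks is deterministic. Signals are *exogenous*: their joint law with the state does not depend on play. Write $s=(s_{it})_{i,t}$.

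Let $\mathbf P$ be the set of Borel probability measures on $\Theta\times\prod_{i,t}S_{it}$ that satisfy Assumption 1. We give it the complete metric

$$d(P,Q)=\int(1+\theta^2)\,d|P-Q|.$$

For bounded $\Theta$, this metric is equivalent to the total variation distance used by MERJ. A set is *residual* if it contains a countable intersection of dense open sets. By Baire's theorem, residual sets are dense.

The signals that can have reached agent $i$ before period $t$ are indexed by the sets

$$I_{i1}=\emptyset,\qquad I_{i,t+1}=\{(i,t)\}\cup\bigcup_{j\in N_{it}}I_{jt}.$$

Let $\mathcal F_{it}=\sigma(s_r:r\in I_{it})$. Under any strategy profile, $\mathcal H_{it}\subseteq\mathcal F_{it}$. Equality means that $i$ knows as much as she would if all agents forwarded all their information.

**Theorem 4.** *Fix payoffs of the form (1), and let $\Theta$ have at least two points. Suppose that one of the following holds:*

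*(i) weights are uniform;*

*(ii) every $S_{it}$ is finite or countably infinite;*

*(iii) every $S_{it}$ is uncountable.*

*Then there is a residual set $\mathbf R\subseteq\mathbf P$ such that, for every $P\in\mathbf R$ and every deterministic sequence of networks, the equilibrium satisfies*

$$\sigma(a_{it})=\mathcal H_{it}=\mathcal F_{it}\qquad\text{for all } i \text{ and } t.$$

Efficiency follows, whether or not $(\gamma,G)$ is rigid. Let $m_\tau$ be the conditional expectation of $\theta$ given all signals of periods $1,\dots,\tau$.

**Corollary 1.** *In the setting of Theorem 4, let $P\in\mathbf R$ and suppose that Assumption 3 holds.*

*(a) Every agent's action converges to $\mathbb E[\theta|s]$ in $L^2$, and almost surely if $\Theta$ is bounded.*

*(b) On a fixed network, for all $i$ and all $t\ge D+2$,*

$$\|a_{it}-m_{t-D-1}\|_2\le\|m_{t-1}-m_{t-D-1}\|_2.$$

*In particular, in case (i) or (ii), if the signal spaces after period 1 are singletons, then all agents play exactly $\mathbb E[\theta|s]$ from period $D+2$ on.*

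Part (a) contains the statement of MERJ's Theorem 2. Their July 2013 proof writes $\mathbf P$ as the union of the sets of priors under which signals are constant after some date. This union omits, for example, nondegenerate i.i.d. signals. We therefore prove the finite case as well, without relying on their result.

Our proof perturbs the prior so that an agent's action lies close to a fine grid, with its position on the grid recording whether a given event has occurred. Any such perturbation also moves the other agents, whose reactions feed back into her own action. Each of conditions (i)–(iii) gives a way to control this feedback.

The genericity is topological. With uncountable signals, the revealing actions may be very irregular functions of the signals, and the theorem makes no claim about any particular smooth model.

## 6 Conclusions

In repeated quadratic coordination games, consensus under all information structures is equivalent to a finite-dimensional rigidity condition. Extra concern for observed neighbors never destroys it. Differences in the taste for conformity can, and for uniform weights on undirected networks the threshold radius is $\pi/2$. Under the conditions of Theorem 4, generic priors yield efficient consensus on every deterministic network sequence with a strongly connected limit, even when signals have higher dimension than actions.

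We have not established generic revelation for nonuniform weights when countable and uncountable signal spaces are mixed, or for privately observed random networks. Nonquadratic payoffs and forward-looking agents also lie outside our results.

## Appendix: Proofs

### Proof of Lemma 1

The right-hand side of (3) is a contraction of $(L^p)^n$, with modulus $\bar\lambda$, in the norm $\max_i\|b_i\|_p$. Iterating it from zero gives (4). Consider the Markov chain that, at $j$, stops with probability $1-\lambda_j$ and moves to $k$ with probability $\lambda_jw_{jk}$. It stops almost surely, and the coefficients in (4) are the probabilities of its trajectories from $i$. They therefore sum to one. The norm bound follows because conditional expectations have norm at most one. $\square$

### Proof of Proposition 1

Play before period $t$ determines the joint law of $\theta$ and the agents' period $t$ information. Lemma 1 then gives a unique solution of (2). Existence and uniqueness follow by induction.

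By martingale convergence, $\mathbb E[\,\cdot\,|\mathcal H_{jt}]$ converges strongly on $L^2$ to $\mathbb E[\,\cdot\,|\mathcal H_j]$. These operators have norm at most one, so their finite products also converge strongly. The coefficients in (4) are summable and do not depend on $t$. Hence $a_{it}$ converges in $L^2$ to the solution of (3) for the limit information.

For bounded $\theta$, we use dominated convergence for conditional expectations (Durrett (2010, Section 5.5)): if uniformly bounded $Y_t$ converge almost surely to $Y$ and $\mathcal G_t\uparrow\mathcal G$, then $\mathbb E[Y_t|\mathcal G_t]\to\mathbb E[Y|\mathcal G]$ almost surely. Applied repeatedly, this gives almost sure convergence of every term of (4). The terms are uniformly bounded, so the sum converges as well.

For the last claim we follow MERJ in using the most recent observation. Let $j\in N_i$ and $\tau<t$. For $\tau\le r<t$, let $A_r$ be the event that $r$ is the last period in $[\tau,t)$ in which $i$ observes $j$. Put $A=\bigcup_rA_r$ and $y=\sum_r\mathbf 1_{A_r}a_{jr}$. Then $y$ is $\mathcal H_i$-measurable.

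The event $A_r$ depends only on networks from period $r$ on, so it is independent of $a_{jr}-a_{j\tau}$. Therefore

$$\|y-a_{j\tau}\|_2^2\le\sup_{r\ge\tau}\|a_{jr}-a_{j\tau}\|_2^2+\mathbb E\big[a_{j\tau}^2\mathbf 1_{A^c}\big].$$

The last term vanishes as $t\to\infty$, since $\mathbb P(A)\to1$. The first vanishes as $\tau\to\infty$. Thus $a_j^*$ belongs to the closed subspace $L^2(\mathcal H_i)$. $\square$

### Proof of Theorem 1

After division by $1-\lambda_i$, equation (3) with $f=\theta$ says that the $i$th action is measurable with respect to $i$'s information and that $E_i\rho_i=0$.

Suppose (c) holds. By Proposition 1, the limit actions satisfy $\mathbb E[\rho_i|\mathcal H_i]=0$, and $a_j^*\in L^2(\mathcal H_i)$ for $j\in N_i$. Hence $(\theta,a_1^*,\dots,a_n^*)$ is a configuration in $L^2$. Rigidity gives (a), and (a) clearly implies (b).

Suppose (c) fails, and take a configuration whose actions are not all equal. Realize it as a centered Gaussian vector $(\theta,a_1,\dots,a_n)$ whose covariance matrix is its Gram matrix. Give agent $i$ the signal $s_{i1}=(a_j)_{j\in N_i}$ and constant signals afterwards.

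All agents play zero in period 1, so $\mathcal H_{i2}=\sigma(s_{i1})$. By (5), $\rho_i$ is uncorrelated with $s_{i1}$. The two are jointly Gaussian, so $\mathbb E[\rho_i|\mathcal H_{i2}]=0$. Uniqueness gives $a_{i2}=a_i$.

The actions that $i$ now observes are components of her own signal. Her information does not change, and by induction $a_{it}=a_i$ for all $t\ge2$. Some difference $a_i-a_j$ is Gaussian with positive variance, so it is almost surely nonzero. This proves the last assertion and shows that (b) fails. $\square$

### Proof of Theorem 2

Fix a configuration. By Theorem 1, it suffices to show that its actions coincide.

*Part (a).* This is a geometric version of the imitation argument of Gale and Kariv (2003). Put

$$c=1+\sum_j\beta_j,\qquad\zeta=\frac1c\Big(\theta+\sum_j\beta_ja_j\Big),\qquad\kappa_{ij}=\frac{\gamma_{ij}-\beta_j}{c}\quad(j\ne i).$$

Then $\rho_i/c=\zeta-p_i$, where $p_i=a_i-\sum_{j\ne i}\kappa_{ij}(a_j-a_i)$. The numbers $\kappa_{ij}$ are nonnegative and vanish for $j\notin N_i$. By (5), $p_i$ is therefore the orthogonal projection of $\zeta$ on the span of $\{a_j:j\in N_i\}$.

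Let $R=\max_j\|\zeta-a_j\|$, and let $i$ attain the maximum. We have

$$a_i=\frac{p_i+\sum_{j\ne i}\kappa_{ij}a_j}{1+\sum_{j\ne i}\kappa_{ij}},$$

so the triangle inequality gives $\|\zeta-p_i\|\ge R$. For every $j\in N_i$,

$$R^2\ge\|\zeta-a_j\|^2=\|\zeta-p_i\|^2+\|p_i-a_j\|^2\ge R^2+\|p_i-a_j\|^2.$$

Thus $a_j=p_i=a_i$ for all $j\in N_i$. These agents also attain the maximum, and strong connectivity completes the proof.

For the remaining parts, let $\bar a=\frac1n\sum_ja_j$, $v_i=a_i-\bar a$, and $\eta=\theta-\bar a$. With uniform weights,

$$\rho_i=\eta-c_iv_i,\qquad\sum_iv_i=0. \tag{6}$$

Suppose, for a contradiction, that some $v_i$ is nonzero.

*Part (b).* Let $c=(\max_ic_i+\min_ic_i)/2$ and $\Phi(v)=\langle\eta,v\rangle-\frac c2\|v\|^2$. Let $V=\max_i\|v_i\|>0$. If $j\in N_i$, then $\langle\rho_i,v_j-v_i\rangle=0$ by (5). Hence

$$
\begin{aligned}
\Phi(v_j)-\Phi(v_i)&=(c_i-c)\langle v_i,v_j-v_i\rangle-\frac c2\|v_j-v_i\|^2\\
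&\le c\varepsilon V\|v_j-v_i\|-\frac c2\|v_j-v_i\|^2.
\end{aligned}\tag{7}
$$

Choose $o$ with $\|v_o\|=V$. By (6), some $k$ has $\langle v_o,v_k\rangle<0$, so $\|v_o-v_k\|>V$. Take a closed directed walk through $o$ and $k$ with $L\le2D$ links. Let $\delta_1,\dots,\delta_L$ be the norms of the successive increments of $v$ along it. Then $\sum_r\delta_r>2V$.

On the other hand, summing (7) along the walk and using the Cauchy–Schwarz inequality gives

$$\frac1L\Big(\sum_r\delta_r\Big)^2\le\sum_r\delta_r^2\le2\varepsilon V\sum_r\delta_r.$$

Thus $\sum_r\delta_r\le4\varepsilon DV\le2V$, a contradiction.

*Part (c).* If $i$ and $j$ are adjacent, both $\rho_i$ and $\rho_j$ are orthogonal to $a_i-a_j$. Hence $\langle c_iv_i-c_jv_j,v_i-v_j\rangle=0$, that is,

$$(c_i+c_j)\langle v_i,v_j\rangle=c_i\|v_i\|^2+c_j\|v_j\|^2. \tag{8}$$

If one of $v_i,v_j$ vanishes, so does the other. By connectivity, none of the $v_i$ vanishes.

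The right-hand side of (8) is at least $2\sqrt{c_ic_j}\,\|v_i\|\|v_j\|$, and $2\sqrt{c_ic_j}/(c_i+c_j)=\cos\ell_{ij}$. So the angle between $v_i$ and $v_j$ is at most $\ell_{ij}$.

Let $o$ be within distance $\pi/2$ of everyone. The triangle inequality for angles gives $\langle v_o,v_j\rangle\ge0$ for all $j$. Consequently $\langle v_o,\sum_jv_j\rangle\ge\|v_o\|^2>0$, contradicting (6). $\square$

### Proof of Theorem 3

Write $n=2m-1+2M$. Place one agent at each integer position $k$ with $|k|<m$, and $M$ agents at each of the positions $\pm m$. Join two agents when their positions differ by one. This is a tree, and the agent at position zero is within $m$ links of everyone.

Agents at even positions have type $+$ and taste $\lambda_+$. The others have type $-$ and taste $\lambda_-$. Let $n_\pm$ be the number of agents of each type and $c_\pm$ their coefficients. Every link joins opposite types and has length

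$$\ell_n=\arcsin\frac{c_+-c_-}{c_++c_-}.$$

The ratio $c_+/c_-$ increases with $n/(n-1)$ and tends to $(1-\lambda_-)/(1-\lambda_+)$. Hence $\ell_n\ge\ell$ and $\ell_n\to\ell$. This proves (a).

For (b), we construct a configuration in $\mathbb R^4$, with orthonormal basis $e_1,\dots,e_4$. Let $k_i$ be the position of agent $i$.

*Step one: the angle.* Put $F(\varphi)=\sum_ic_i^{-1/2}\cos(k_i\varphi)$. Then $F(\pi/2m)>0$. Let $\varphi_1=\min\{\ell,\pi/m\}$, so that $\pi/2<m\varphi_1\le\pi$. Since $c_i\ge1$,

$$F(\varphi_1)\le2m-1+2Mc_+^{-1/2}\cos(m\varphi_1).$$

The coefficient $c_+$ is bounded in $n$, so this is negative for large $M$. We can therefore fix $\varphi\in(\pi/2m,\varphi_1)$ with $F(\varphi)=0$. Note that $\varphi<\ell_n<\pi/2$.

*Step two: the deviations.* For $\tau>0$, put $h_+=\tau n_-/n$ and $h_-=-\tau n_+/n$. Let $h_i$ be the value for $i$'s type, and set

$$v_i=c_i^{-1/2}\big(\cos(k_i\varphi)\,e_1+\sin(k_i\varphi)\,e_2\big)+h_ie_3.$$

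These vectors sum to zero. The first coordinates do so by step one, the second by symmetry, and the third by the choice of $h_\pm$. For adjacent $i$ and $j$,

$$\langle c_iv_i-c_jv_j,v_i-v_j\rangle=2-\frac{2\cos\varphi}{\cos\ell_n}+\tau^2\,\frac{c_+n_-+c_-n_+}{n}.$$

Since $\cos\varphi>\cos\ell_n>0$, we can choose $\tau>0$ so that this expression is zero.

*Step three: the actions.* Set $a_i=v_i+\xi e_3+e_4$, with $\xi$ to be chosen. For adjacent $i$ of type $+$ and $j$ of type $-$,

$$\langle c_iv_i-c_jv_j,a_j\rangle=\sqrt{c_+/c_-}\,\cos\varphi-1+(c_+h_+-c_-h_-)(h_-+\xi).$$

This is the same for every link, and $c_+h_+-c_-h_->0$. Choose $\xi$ to make it zero. Together with step two, this gives

$$\langle c_iv_i-c_jv_j,a_i\rangle=\langle c_iv_i-c_jv_j,a_j\rangle=0\qquad\text{on every link}. \tag{9}$$

*Step four: the state.* The number $\langle c_jv_j,a_j\rangle=1+c_jh_j(h_j+\xi)$ depends only on the type of $j$. Because $h_+\ne h_-$, there is $\eta=\eta_3e_3+\eta_4e_4$ such that

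$$\langle\eta,a_j\rangle=\eta_3(h_j+\xi)+\eta_4=\langle c_jv_j,a_j\rangle\qquad\text{for all } j.$$

Set $\theta=\bar a+\eta$. By (6), $\langle\rho_j,a_j\rangle=0$. For $i$ adjacent to $j$, equation (9) then gives $\langle\rho_i,a_j\rangle=0$. We have thus built a configuration. Adjacent actions have different third coordinates, so the Gaussian construction in the proof of Theorem 1 yields (b). $\square$

### Proof of Theorem 4

The claim is trivial for $t=1$. Fix a sequence of networks, an agent $i$, and a period $t\ge2$. Write $x_j=(s_r)_{r\in I_{jt}}$, and let $X_j$ be the Polish space in which $x_j$ takes values.

Given a prior $P$, let $E_j$ be the conditional expectation given $x_j$, and let $T_j$ be the corresponding operator (4). Put $b_j^P=T_j\theta$. These are the actions the agents would take with information $(\mathcal F_{jt})_j$. We regard $b_j^P$ as a Borel function of $x_j$.

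For a Borel set $B\subseteq X_i$ and $\kappa>0$, define

$$U(B,\kappa)=\Big\{P\in\mathbf P:\ \mathbb E^P\big|\mathbf 1_B(x_i)-f(b_i^P)\big|<\kappa\ \text{ for some Lipschitz } f:\mathbb R\to[0,1]\Big\}.$$

We show that this set is open and dense.

**Lemma 2.** *The set $U(B,\kappa)$ is open.*

*Proof.* For $P,Q\in\mathbf P$, let $\Lambda=P\wedge Q$ be the largest measure below both. The measures $P-\Lambda$ and $Q-\Lambda$ have the same mass $\delta\le d(P,Q)$. Put $\Delta_j=b_j^P-b_j^Q$ and

$$R_j^P=(1-\lambda_j)\theta+\lambda_j\sum_kw_{jk}b_k^P-b_j^P.$$

Under $P$, the variable $R_j^P$ has conditional mean zero given $x_j$. Its $L^2(P)$ norm is at most $\|\theta\|_{L^2(P)}$, by Lemma 1 and the fact that $I-E_j$ is an orthogonal projection. Since $\operatorname{sign}\Delta_j$ is a function of $x_j$,

$$\Big|\int\operatorname{sign}(\Delta_j)R_j^P\,d\Lambda\Big|=\Big|\int\operatorname{sign}(\Delta_j)R_j^P\,d(P-\Lambda)\Big|\le\|\theta\|_{L^2(P)}\sqrt\delta.$$

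The same bound holds with $Q$ in place of $P$. Now

$$\Delta_j=\lambda_j\sum_kw_{jk}\Delta_k-R_j^P+R_j^Q.$$

Multiply by $\operatorname{sign}\Delta_j$, integrate against $\Lambda$, and maximize over $j$. This gives

$$\max_j\int|\Delta_j|\,d\Lambda\le\frac{\|\theta\|_{L^2(P)}+\|\theta\|_{L^2(Q)}}{1-\bar\lambda}\sqrt\delta,$$

which tends to zero as $Q\to P$. Finally, for Lipschitz $f:\mathbb R\to[0,1]$,

$$\mathbb E^Q\big|\mathbf 1_B-f(b_i^Q)\big|\le\mathbb E^P\big|\mathbf 1_B-f(b_i^P)\big|+\delta+\operatorname{Lip}(f)\int|\Delta_i|\,d\Lambda.$$

Hence a function $f$ that works for $P$ also works for all nearby $Q$. $\square$

Call $P$ *steerable* if there is a constant $C$ with the following property: every bounded function $y$ of $x_i$ equals $T_i\phi$ for some function $\phi$ of the signals with $\|\phi\|_2\le C\|y\|_\infty$. This property depends only on the law of the signals. Fix two points $\theta_0<\theta_1$ of $\Theta$.

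**Lemma 3.** *Every steerable $P$ lies in the closure of $U(B,\kappa)$.*

*Proof.* Fix $\alpha\in(0,1)$ and let $H=\alpha(\theta_1-\theta_0)/2$. For a function $\psi$ of the signals with $|\psi|\le H$, define $P_\psi$ as follows. Draw $(\theta,s)$ from $P$. With probability $\alpha$, replace $\theta$ by a draw from $\{\theta_0,\theta_1\}$ that equals $\theta_1$ with probability $\frac12+\frac{\psi(s)}{2H}$. Then

$$d(P_\psi,P)\le\alpha\big(2+\mathbb E^P[\theta^2]+\theta_0^2+\theta_1^2\big). \tag{10}$$

The law of the signals is unchanged. The conditional mean of $\theta$ given $s$ under $P_\psi$ exceeds that under $P_0$ by $\psi$, where $P_0$ corresponds to $\psi=0$. By (4), $T_i\theta$ depends on $\theta$ only through this conditional mean. Writing $b=b_i^{P_0}$, we obtain

$$b_i^{P_\psi}=b+T_i\psi.$$

For $\delta>0$, let

$$\tilde b=2\delta\lfloor b/(2\delta)\rfloor+\delta\mathbf 1_B(x_i).$$

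Then $|\tilde b-b|\le2\delta$. By steerability, $\tilde b-b=T_i\phi$ for some $\phi$ with $\|\phi\|_2\le2C\delta$. Take $\psi=\phi\mathbf 1_{\{|\phi|\le H\}}$. The $L^1$ bound in Lemma 1 gives

$$\big\|b_i^{P_\psi}-\tilde b\big\|_1\le\|\phi-\psi\|_1\le\frac{\|\phi\|_2^2}{H}\le\frac{4C^2\delta^2}{H}.$$

The function $f(u)=\operatorname{dist}(u,2\delta\mathbb Z)/\delta$ takes values in $[0,1]$, has Lipschitz constant $1/\delta$, and satisfies $f(\tilde b)=\mathbf 1_B$. Therefore

$$\big\|\mathbf 1_B-f(b_i^{P_\psi})\big\|_1\le4C^2\delta/H.$$

For small $\delta$, this shows that $P_\psi\in U(B,\kappa)$. The bound (10) does not depend on $\delta$, and $\alpha$ was arbitrary. $\square$

**Lemma 4.** *In each of cases (i)–(iii), the set $U(B,\kappa)$ is dense.*

*Proof. Case (i).* We show that every $P$ is steerable. On the space of square integrable functions of the signals, consider the bounded self-adjoint operator

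$$A=I-\frac1n\sum_{j\ne i}\Big(1-\frac{c_i}{c_j}\Big)E_j.$$

Each $E_j$ is an orthogonal projection and each coefficient $1-c_i/c_j$ is less than one. Hence $\langle Ag,g\rangle\ge\|g\|_2^2/n$ for all $g$, and $A$ has a bounded inverse.

Given a bounded function $y$ of $x_i$, put

$$g=\frac1nA^{-1}\Big(y+\sum_{j\ne i}\frac{c_i}{c_j}E_jy\Big),\qquad\phi=c_iy+(1-c_i)g,$$

and define

$$b_i=y,\qquad b_j=E_j\Big[\frac{c_i}{c_j}y+\Big(1-\frac{c_i}{c_j}\Big)g\Big]\quad(j\ne i).$$

The average of the $b_j$ is $Ag+(I-A)g=g$. By (6), with state $\phi$ and actions $b$,

$$\rho_j=\phi-g-c_j(b_j-g)=c_iy-c_jb_j+(c_j-c_i)g.$$

Thus $E_j\rho_j=0$ for all $j$, including $j=i$. So $b$ solves (3) with $f=\phi$, and $T_i\phi=y$. The map $y\mapsto\phi$ is bounded on $L^2$, so Lemma 3 applies.

*Case (ii).* Let $x$ be the finite list of signals from periods before $t$. Choose nonempty finite sets $S_r^0\subseteq S_r$ whose product $X^0$ makes $\int(1+\theta^2)\mathbf 1_{\{x\notin X^0\}}\,dP$ small. Replacing $x$ by a fixed point of $X^0$ when it falls outside $X^0$ changes $P$ arbitrarily little. We may therefore assume that $x\in X^0$ almost surely.

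Let $Q$ be a prior under which $x$ is uniform on $X^0$, later signals are constant, $\theta\in\{\theta_0,\theta_1\}$, and

$$\mathbb E^Q[\theta|x]=\frac{\theta_0+\theta_1}{2}+\sum_{r\in I_{it}}f_r(s_r).$$

Here the $f_r$ are small functions with mean zero under the uniform law. By independence, $E_jf_r$ equals $f_r$ if $r\in I_{jt}$ and zero otherwise. Formula (4) gives $T_if_r=\alpha_rf_r$, where $\alpha_r\ge1-\lambda_i>0$ does not depend on $f_r$. Hence

$$b_i^Q=\frac{\theta_0+\theta_1}{2}+\sum_{r\in I_{it}}\alpha_rf_r(s_r).$$

Equality of this function at two distinct values of $x_i$ confines the family $(f_r)$ to a proper linear subspace. Avoiding finitely many such subspaces, we choose $Q$ so that $b_i^Q$ is injective on the finite support of $x_i$.

Now let $P_z=(1-z)P+zQ$ for $z\in(0,1]$. Every point of $X^0$ has positive probability under $P_z$. After clearing denominators, (3) is a finite square linear system with coefficients affine in $z$, and it is uniquely solvable by Lemma 1. By Cramer's rule, each value of $b_i^{P_z}$ is a rational function of $z$.

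These values are distinct at $z=1$, hence for all but finitely many $z$. Whenever they are distinct, some Lipschitz $f:\mathbb R\to[0,1]$ satisfies $f(b_i^{P_z})=\mathbf 1_B$ almost surely. Letting $z\to0$ proves density.

*Case (iii).* By Lemma 3, it suffices to approximate $P$ by steerable priors. We use two facts from Kechris (1995, Section 15): all uncountable standard Borel spaces are Borel isomorphic, and an injective Borel map between standard Borel spaces has a Borel image and a Borel inverse.

For $j\ne i$, the space $S_{j,t-1}$ is Borel isomorphic to $\mathbb R^2$. It can therefore be partitioned into uncountably many uncountable Borel sets. One of these, say $Z_j$, satisfies $P(s_{j,t-1}\in Z_j)=0$. Choose a Borel injection $\iota_j:X_i\to Z_j$.

Define $Q$ by drawing from $P$ and then replacing $s_{j,t-1}$ with $\iota_j(x_i)$ for every $j\ne i$. None of the replaced signals is a component of $x_i$, so $x_i$ has the same law under $P$ and $Q$. For $\beta\in(0,1)$, put

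$$\hat P=(1-\beta)P+\beta Q.$$

Then $d(\hat P,P)\le2\beta(1+\mathbb E^P[\theta^2])$.

Under $\hat P$, the events $\{s_{j,t-1}\in Z_j\}$, $j\neq i$, coincide almost surely. Call this event $Z$. Conditional on $Z$ the law is $Q$, and conditional on $Z^c$ it is $P$. Each agent $j\ne i$ knows whether $Z$ occurred, and on $Z$ she knows $x_i$. Agent $i$ assigns probability $\beta$ to $Z$, whatever the value of $x_i$.

Fix a bounded function $y$ of $x_i$. By the contraction argument of Lemma 1, there are functions $b_j^0$ of $x_j$, with $\|b_j^0\|_\infty\le\|y\|_\infty$, such that

$$b_i^0=y,\qquad b_j^0=\lambda_j\sum_kw_{jk}\,\mathbb E^P[b_k^0|x_j]\quad(j\ne i).$$

Likewise, there are numbers $p_j\in[0,1]$ such that

$$p_i=0,\qquad p_j=1-\lambda_j+\lambda_j\sum_kw_{jk}p_k\quad(j\ne i).$$

Put $\chi=1-\lambda_i+\lambda_i\sum_kw_{ik}p_k>0$, and define the following function of $x_i$:

$$\psi=\frac{1-\beta}{\beta\chi}\Big(y-\lambda_i\sum_kw_{ik}\,\mathbb E^P[b_k^0|x_i]\Big).$$

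Finally, set

$$\phi=(y+\psi)\mathbf 1_Z,\qquad b_j=b_j^0\mathbf 1_{Z^c}+(y+p_j\psi)\mathbf 1_Z\quad(j\in N).$$

Then $b_i=y$, and each $b_j$ is $\hat P$-almost surely a function of $x_j$. We check (3) under $\hat P$ with $f=\phi$. For $j\ne i$, it holds on $Z^c$ by the definition of $b^0$, and on $Z$ by the definition of $p$. For agent $i$, its right-hand side is

$$(1-\beta)\lambda_i\sum_kw_{ik}\,\mathbb E^P[b_k^0|x_i]+\beta(y+\chi\psi)=y.$$

Thus $T_i\phi=y$ under $\hat P$. Since $\|\phi\|_\infty\le\big(1+\frac{2}{\beta\chi}\big)\|y\|_\infty$, the prior $\hat P$ is steerable. Letting $\beta\to0$ completes the proof. $\square$

**Proof of Theorem 4** Let $\mathbf R$ be the intersection of the sets $U(B,1/k)$ over all $i$, all $t\geq2$, all positive integers $k$, all $B$ in a countable family generating the Borel sets of $X_i$, and all choices of the networks before period $t$. For each $t$ there are finitely many such choices. The intersection is therefore countable, and $\mathbf R$ is residual by Lemmas 2 and 4.

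Fix $P\in\mathbf R$ and a sequence of networks. Write $b_{it}$ for the function $b_i^P$ associated with period $t$. For each generating set $B$, the indicator $\mathbf 1_B(x_i)$ is an $L^1$ limit of functions of $b_{it}$. Hence

$$\sigma(b_{it})=\mathcal F_{it}\qquad\text{for all } i,t.$$

We now argue by induction on $t$. Both $\mathcal H_{i1}$ and $\mathcal F_{i1}$ are trivial. Suppose that $\mathcal H_{jt}=\mathcal F_{jt}$ for all $j$. By Lemma 1, $a_{jt}=b_{jt}$, so $\sigma(a_{jt})=\mathcal F_{jt}$. Consequently

$$\mathcal H_{i,t+1}=\mathcal H_{it}\vee\sigma(s_{it})\vee\bigvee_{j\in N_{it}}\sigma(a_{jt})=\mathcal F_{i,t+1}.$$

This completes the induction. $\square$

### Proof of Corollary 1

Every link of $G$ occurs infinitely often, and $G$ is strongly connected. Hence every signal index eventually belongs to $I_{it}$. Theorem 4 gives $\mathcal H_i=\sigma(s)$ for all $i$. With this information, the solution of (3) is $\mathbb E[\theta|s]$ for every agent. Part (a) follows from Proposition 1.

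On a fixed network, all signals of periods up to $\tau=t-D-1$ are known to everyone in period $t$. The period $t$ operator $T_i$ therefore fixes $m_\tau$. No agent knows a signal from a period after $t-1$, so $a_{it}=T_i\theta=T_im_{t-1}$. Thus

$$a_{it}-m_\tau=T_i(m_{t-1}-m_\tau),$$

and Lemma 1 gives the inequality in (b). If the signal spaces after period 1 are singletons, then $m_{t-1}=m_\tau=\mathbb E[\theta|s]$ whenever $t\ge D+2$. $\square$
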